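# Geometric Nash Equilibrium Seeking in n-Cluster Games with Zero-Order Information and Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study strongly monotone n-cluster games in which agents observe only their own cost values and exchange scalars within their clusters. The fully distributed method of Tatarenko (CDC 2024) reaches mean squared error $\varepsilon$ in $O(\frac1\varepsilon\ln\frac1\varepsilon)$ iterations. We reduce this to $O((N+\ln\kappa)\kappa\ln\frac1\varepsilon)$ rounds on arbitrary strongly connected graphs, where $N$ is the number of agents and $\kappa$ is the condition number. In each round an agent plays one feasible action and broadcasts at most one scalar. The agents need no preassigned labels, no shared randomness, and no knowledge of the actions or action sets of others. For $N$ above a fixed power of $\kappa$, we prove a lower bound for all randomized algorithms that matches this complexity up to an absolute constant.**

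## I. Introduction

Many networked systems combine cooperation and competition: agents work together within a group, while the groups pursue conflicting goals. An *n-cluster game* models this situation. Each cluster minimizes the average of its members' costs, and these costs depend on the actions of all agents. Often an agent can only measure the cost it has incurred. This is called *zero-order information*.

Under this information, the gradient-free method of Pang and Hu [2] converges linearly, but only to a neighborhood of the Nash equilibrium. The method in [3] converges exactly, but agents must know the action sets in their cluster. Tatarenko [1] removed this requirement and obtained the complexity $O(\frac1\varepsilon\ln\frac1\varepsilon)$, which is the best bound we know of for this setting. For games without cluster structure, the mean squared error after $t$ steps is $O(1/t)$ with two-point feedback [4], and nearly so with residual feedback [5].

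A single optimizer with exact function values converges geometrically by taking coordinate differences; see [6], [7] for recent complexity results. In a game, however, an agent's cost also responds to the experiments of everyone else, and this interference persists at the equilibrium. Extremum seeking separates the agents by assigning them distinct frequencies in advance [8]. Clusters that cannot communicate have no channel for agreeing on such an assignment. We show that none is needed. Our contribution is as follows.

- We construct a gradient estimator with a private randomized test for interference. The expected error that passes the test is proportional to the probing radius, however large the interference is.
- We prove that the played actions converge geometrically, almost surely and in mean square, with complexity $O((N+\ln\kappa)\kappa\ln\frac1\varepsilon)$. This count includes all communication and does not depend on the graphs or their mixing rate. The growth condition of [1] is not needed.
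- We prove that $\Omega(N\kappa\ln\frac1\varepsilon)$ rounds are necessary on path graphs, for all small $\varepsilon$, when $\kappa$ is large and $N\ge\kappa^{14}$. In this regime the two bounds determine the worst-case scaling in the number of agents, a question raised in [1].

Several ingredients are borrowed. The update combines Popov's optimistic step [9] with a stored gradient as in SEGA [10]. Random slots come from slotted ALOHA [11], and the weights from debiasing by random truncation [12]. The set-up uses the pipelined search of Lenzen and Peleg [13]. Forwarding of observed cost differences appears in cooperative optimization in [14].

**Notations.** We write $[n]=\{1,\dots,n\}$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the projection onto $Y$ by $\mathcal P_Y$, and the coordinatewise product by $\odot$. All costs and decision rules are Borel measurable.

## II. Nash Equilibrium Seeking Problem

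There are $n$ clusters, and cluster $i$ has $n_i$ agents. For the analysis only, we number all agents by $k\in[N]$, $N=\sum_i n_i$, and write $i(k)$ for the cluster of agent $k$. This agent chooses $x_k\in\Omega_k\subset\mathbb R$, and $\Omega=\prod_k\Omega_k$. The $j$th member of cluster $i$ has the cost $J_i^j:\Omega\to\mathbb R$, and the cluster's cost is $J_i=\frac1{n_i}\sum_jJ_i^j$. The pseudo-gradient $F$ has the coordinates $F_k=\partial J_{i(k)}/\partial x_k$.

Time consists of synchronous rounds $\tau=1,2,\dots$. In each round the agents play a joint action $x(\tau)\in\Omega$, and each observes its own cost value. Each may then broadcast one scalar over the fixed directed graph $\mathcal G_i$ of its cluster. An agent receives the messages of its in-neighbors separately. No messages pass between clusters.

**Assumption 1.** *Each $J_i$ is continuously differentiable in the actions of cluster $i$, and $\langle F(x)-F(y),x-y\rangle\ge\nu\|x-y\|^2$ on $\Omega$ for some $\nu>0$.*

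**Assumption 2.** *Each $\Omega_k$ is a compact interval of length $\ell_k>0$.*

**Assumption 3.** *The map $F$ is $L$-Lipschitz on $\Omega$.*

**Assumption 4.** *Each $\mathcal G_i$ is strongly connected.*

Assumptions 1–3 are those of [1], and Assumption 4 follows from the consensus assumption made there. The game has a unique Nash equilibrium $x^*$, characterized by
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\Omega. \tag{1}$$
We put
$$\kappa=L/\nu,\qquad \Delta=\operatorname{diam}\Omega,\qquad B=\Delta+\max_{x\in\Omega}\|F(x)\|/L .$$

**Remark 1.** The algorithm uses common upper bounds on $N$ and $L$ and a common lower bound on $\nu$, which we denote by the same letters. The method of [1] uses $\nu$ and the mixing rate instead. Corollary 1 removes the need to know any constant. Corollary 2 treats agents that can run only the weighted consensus iteration of [1].

## III. Zero-Order Optimistic Gradient Play between Clusters

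The algorithm runs in frames of constant length. In each frame the agents probe at random times, compute their cluster's costs, discard inconsistent probes, and update their states once.

### A. Algorithm Discussion

We begin with the communication routine.

**Lemma 1.** *Under Assumption 4 there is a set-up procedure of at most $11N$ rounds after which, almost surely, the following is possible. If each agent holds $P$ numbers, all agents learn the $P$ corresponding cluster averages exactly within $2(P+N)$ rounds.*

*Proof.* Each agent draws a uniform tag from $[0,1]$ and broadcasts it. The tags are almost surely distinct, and we identify agents with their tags.

Agent $u$ keeps at most one record $(d,v,w)$ for each source $v$. The record describes a walk of length $d$ from $v$ to $u$ whose first arc leads to $w$. Initially $u$ has only $(0,u,u)$. In each step, which takes three rounds, $u$ broadcasts the record with the lexicographically smallest $(d,v)$ among those not yet sent in their present form. On receiving $(d,v,w)$, it forms $(d+1,v,w)$, with $w$ replaced by $u$ if $d=0$. It keeps this record if $v$ is new or the length has decreased.

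Call $(\operatorname{dist}(v,u),v)$ a true pair of $u$. We claim that if $(d,v)$ is the $j$th smallest true pair of $u$, then $u$ holds it after step $d+j-1$ and has sent it by step $d+j$. We use induction on $d+j$; the case $d=0$ is clear.

Let $u'$ precede $u$ on a shortest path from $v$. Every source ranked before $v$ at $u'$ is also ranked before $v$ at $u$. Hence $(d-1,v)$ has rank at most $j$ at $u'$ and is sent by step $d+j-1$. By then $u$ has also sent its $j-1$ smaller true pairs. Stored lengths are never below true distances, so $(d,v)$ is sent by step $d+j$. This proves the claim.

After $2N$ steps, all agents know all tags in their cluster. The agent with the smallest tag becomes the root. Its records give, for each agent, the distance to the root (the depth) and the next vertex on a shortest path (the parent).

The root can distribute $P$ numbers in $P+N$ rounds: it broadcasts them consecutively, and every other agent repeats, one round later, the stream of an in-neighbor from which it hears first. Distributing the root's records in this way completes the set-up within $1+6N+4N\le11N$ rounds.

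To average, an agent of depth $d$ broadcasts in round $N-d+p$ the sum of its own $p$th number and the numbers sent by its children in the preceding round. The root obtains all $P$ sums within $N+P$ rounds. It divides them by $n_i$ and distributes the results. ∎

The parameters of the algorithm are
$$\gamma=\frac1{16L},\quad m=1+\lceil\log_8\kappa\rceil,\quad M=20(N+3m),\quad q=1-\frac1{128\kappa},\quad \sigma_t=\frac{q^t}{640Nm\kappa}. \tag{2}$$

**Algorithm 1.** Agent $k$ keeps a state $\mu_k\in\Omega_k$, initially arbitrary, and a stored derivative $h_k$, initially $0$. During the first $7M$ rounds it plays $\mu_k$ and runs the set-up. Frames $t=0,1,\dots$ of $7M$ rounds follow. In frame $t$ the agent proceeds as follows.

1. It sets $y_k=\mathcal P_{\Omega_k}\{\mu_k-\gamma h_k\}$ and $s_k=\sigma_t\ell_k/2$.
2. It draws, privately and independently:
   - a uniformly random sequence of $m$ distinct slots $\pi_1,\dots,\pi_m\in[M]$;
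   - displacements $a_r,a_r'$ for $r\in[m]$, with moduli uniform on $[s_k/2,s_k]$, all directed from $y_k$ toward one farthest endpoint of $\Omega_k$;
   - a number of attempts $R_k\in[m]$ with $\Pr\{R_k\ge r\}=2^{1-r}$ for $r\in[m]$.
3. It plays $y_k$ for one round. Then come $M$ slots of two rounds each. For each $r\le R_k$, it plays $y_k+a_r$ and then $y_k+a'_r$ in slot $\pi_r$. In all other rounds of the frame it plays $y_k$.
4. Using Lemma 1, it learns its cluster's cost in each of these $2M+1$ rounds.
5. Let $x^r,x'^r$ be the joint actions in slot $\pi_r$, and let $i=i(k)$. For $r\le R_k$ the agent computes
$$Q_r=\frac{J_i(x^r)-J_i(y)}{a_r},\qquad Q_r'=\frac{J_i(x'^r)-J_i(y)}{a_r'}. \tag{3}$$
Attempt $r$ *passes* if $|Q_r-Q_r'|\le Ls_k$.
6. If $r$ is the first attempt that passes, it sets $\omega_k=2^{r-1}$ and $h_k^+=Q_r$. If none passes, it sets $\omega_k=0$ and $h_k^+=h_k$. It computes
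$$d_k=h_k+\omega_k(h_k^+-h_k),\qquad \mu_k^+=\mathcal P_{\Omega_k}\{\mu_k-\gamma d_k\} \tag{4}$$
and starts the next frame with $(\mu_k^+,h_k^+)$.

All actions are feasible, because $s_k\le\ell_k/2$. Steps 3 and 4 take $3(2M+1)+2N\le7M$ rounds. The quotients (3) require only cost values and the agent's own displacements.

### B. Gradient Estimations

Fix a frame $t$. In this subsection, probabilities and expectations are conditional on all earlier frames. Define
$$\zeta_k=(h_k^+-F_k(y))\,\mathbf 1\{\omega_k>0\}.$$
To allow for inexact averaging, we let agent $k$ use in (3), in place of $J_{i(k)}$, any deterministic function $\hat J_{k,t}$ such that
$$|\hat J_{k,t}-J_{i(k)}|\le Ls_k^2/16\quad\text{on }\Omega. \tag{5}$$

**Lemma 2.** *Under Assumptions 1–3 and (5), every agent $k$ satisfies*
$$1-\frac1{4\kappa}\le\mathbb E\omega_k\le1,\qquad \mathbb E\omega_k^2\le2,\qquad \Pr\{\omega_k=0\}\le\frac14, \tag{6}$$
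$$\mathbb E\{\omega_k|\zeta_k|\}\le13mL\sigma_t\Delta. \tag{7}$$

*Proof.* Within the frame, the actions of the other agents are independent of the draws of agent $k$. For every $r\in[m]$, define $Q_r,Q_r'$ as the quotients that attempt $r$ would give if it were executed. Let $\rho$ be the first $r$ that would pass, with $\rho=\infty$ if there is none. These variables are jointly independent of $R_k$. We have $\omega_k=2^{\rho-1}$ if $\rho\le R_k$, and $\omega_k=0$ otherwise.

*The weights.* Suppose no other agent probes in slot $\pi_r$. With exact values, $Q_r=\int_0^1F_k(y+va_r\mathbf e_k)\,dv$, where $\mathbf e_k$ is the $k$th unit vector, and likewise for $Q'_r$. Thus $|Q_r-Q_r'|\le L|a_r-a_r'|/2\le Ls_k/4$. The errors (5) change each quotient by at most $Ls_k/4$, so the attempt passes.

Let $Z\le\sum_{l\ne k}R_l$ be the number of slots used by other agents. Since $\mathbb E(4/3)^{R_l}\le\sum_{r\ge1}(2/3)^r=2$ and $(3/4)^{5/2}<1/2$, Markov's inequality gives
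$$\Pr\{Z>M/8\}\le2^N(3/4)^{M/8}\le8^{-m}.$$
The event $\rho>r$ requires that other agents use all of $\pi_1,\dots,\pi_r$. Hence, for $r\in[m]$,
$$\Pr\{\rho>r\}\le\mathbb E(Z/M)^r\le 8^{-r}+8^{-m}\le2\cdot8^{-r}.$$
It follows that $\mathbb E\omega_k=\Pr\{\rho\le m\}\ge1-\frac1{4\kappa}$ and $\Pr\{\omega_k=0\}\le\Pr\{\rho>1\}\le\frac14$. Moreover,
$$\mathbb E\omega_k^2=\sum_{r\le m}2^{r-1}\Pr\{\rho=r\}\le1+2\sum_{r\ge1}4^{-r}<2 .$$

*The accepted error.* Put $\delta=L\sigma_t\Delta$. Fix $r$ and condition on all draws except $a_r$. Let $z,z'$ be $x^r,x'^r$ with the $k$th coordinate reset to $y_k$. The interference terms
$$I=J_i(z)-J_i(y),\qquad I'=J_i(z')-J_i(y)$$
do not depend on $a_r$.

The segments $[z,x^r]$ and $[z',x'^r]$ lie within distance $\sigma_t\Delta/2$ of $y$. Integrating $F_k$ along them and using (5) and $Ls_k\le\delta/2$, we get
$$|Q_r-F_k(y)-I/a_r|\le\delta,\qquad |Q'_r-F_k(y)-I'/a'_r|\le\delta .$$
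If the attempt passes, then $I/a_r$ lies in the fixed interval $\mathcal I$ with center $I'/a_r'$ and length $6\delta$.

Write $I/a_r=Av$, where $A$ is fixed and $v=s_k/|a_r|$ has density $2/v^2$ on $[1,2]$. For every value of $A$,
$$\mathbb E\big\{|Av|\,\mathbf 1\{Av\in\mathcal I\}\big\}\le2|A|\int_1^2\mathbf 1\{Av\in\mathcal I\}\,dv\le12\delta .$$
Therefore $\mathbb E\{|Q_r-F_k(y)|\,\mathbf 1\{r\text{ passes}\}\}\le13\delta$. Averaging over $R_k$ cancels the weight $2^{r-1}$, so
$$\mathbb E\{\omega_k|\zeta_k|\}=\sum_{r\le m}\mathbb E\big\{|Q_r-F_k(y)|\,\mathbf 1\{\rho=r\}\big\}\le13m\delta. \qquad ∎$$

**Remark 2.** A large error may pass the test, but only with probability inversely proportional to its size. This controls the first moment of the error and not the second. For this reason the proof below uses a norm, rather than a squared norm, as its Lyapunov function.

### C. Main Result

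**Theorem 1.** *Let Assumptions 1–4 hold, and let the agents follow Algorithm 1. Then in every round $\tau$,*
$$\mathbb E\|x(\tau)-x^*\|^2\le3B^2\exp\Big(-\frac{\tau}{896\,\kappa M}\Big), \tag{8}$$
*and $x(\tau)\to x^*$ almost surely at a geometric rate. In particular, for $\varepsilon\in(0,\frac12]$ the mean squared error is at most $\varepsilon B^2$ after*
$$O\Big((N+\ln\kappa)\,\kappa\ln\frac1\varepsilon\Big)$$
*rounds, where the implied constant is absolute.*

*Proof.* Define
$$V(\mu,h)=\big(\|\mu-x^*\|^2+16\gamma^2\|F(\mu)-h\|^2\big)^{1/2}.$$
In Steps 1 and 2 we fix a frame and condition on the past. Put $e=F(y)-h$ and $u=F(\mu)-h$.

*Step 1: the update without estimation error.* Keep the weights $\omega$, but replace each accepted quotient by $F_k(y)$. Denote the resulting vectors by $h^\circ$, $d^\circ=h+\omega\odot e$ and $\mu^\circ=\mathcal P_\Omega\{\mu-\gamma d^\circ\}$. The optimality conditions of the projections defining $\mu^\circ$ and $y$ give
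$$\|\mu^\circ-x^*\|^2\le\|\mu-x^*\|^2-\|\mu^\circ-\mu\|^2-2\gamma\langle d^\circ,\mu^\circ-x^*\rangle,$$
$$-2\gamma\langle h,\mu^\circ-y\rangle\le\|\mu^\circ-\mu\|^2-\|\mu-y\|^2-\|\mu^\circ-y\|^2 .$$
We combine these with $-2\gamma\langle d^\circ-h,\mu^\circ-y\rangle\le\gamma^2\|d^\circ-h\|^2+\|\mu^\circ-y\|^2$ and obtain
$$\|\mu^\circ-x^*\|^2\le\|\mu-x^*\|^2-\|\mu-y\|^2-2\gamma\langle d^\circ,y-x^*\rangle+\gamma^2\|d^\circ-h\|^2 .$$

By (6), $\mathbb E\|d^\circ-h\|^2\le2\|e\|^2$ and $\|\mathbb Ed^\circ-F(y)\|\le\|e\|/(4\kappa)$. By (1) and Assumption 1, $\langle F(y),y-x^*\rangle\ge\nu\|y-x^*\|^2$. Young's inequality and (2) give
$$\frac{2\gamma}{4\kappa}\|e\|\|y-x^*\|\le\gamma\nu\|y-x^*\|^2+\gamma^2\|e\|^2 .$$
Consequently,
$$\mathbb E\|\mu^\circ-x^*\|^2\le\|\mu-x^*\|^2-\|\mu-y\|^2-\gamma\nu\|y-x^*\|^2+3\gamma^2\|e\|^2. \tag{9}$$

Next, $F_k(y)-h_k^\circ=e_k\mathbf 1\{\omega_k=0\}$. Since projections are nonexpansive, $\|F(\mu^\circ)-F(y)\|\le\gamma L\|d^\circ-h\|$. Minkowski's inequality and (6) yield
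$$\mathbb E\|F(\mu^\circ)-h^\circ\|^2\le\Big(\frac12+\frac{\sqrt2}{16}\Big)^2\|e\|^2\le\frac38\|e\|^2. \tag{10}$$

Add $16\gamma^2$ times (10) to (9), and use $\|e\|^2\le\frac32\|u\|^2+3L^2\|\mu-y\|^2$. Since $27\gamma^2L^2<\frac12$ and $\gamma\nu=\frac1{16\kappa}$,
$$\begin{aligned}\mathbb EV(\mu^\circ,h^\circ)^2&\le\|\mu-x^*\|^2-\tfrac12\|\mu-y\|^2-\gamma\nu\|y-x^*\|^2+\tfrac{27}2\gamma^2\|u\|^2\\&\le\Big(1-\frac1{32\kappa}\Big)V(\mu,h)^2 .\end{aligned}$$
By Jensen's inequality, $\mathbb EV(\mu^\circ,h^\circ)\le(1-\frac1{64\kappa})V(\mu,h)$.

*Step 2: the actual update.* We have $h^+-h^\circ=\zeta$ and $\|\mu^+-\mu^\circ\|\le\gamma\|\omega\odot\zeta\|$. Nonzero weights are at least $1$, so
$$V(\mu^+,h^+)-V(\mu^\circ,h^\circ)\le(1+4\gamma L)\gamma\|\omega\odot\zeta\|+4\gamma\|\zeta\|\le6\gamma\sum_k\omega_k|\zeta_k| .$$
By (7), the expectation of the right side is at most $5Nm\sigma_t\Delta=\Delta q^t/(128\kappa)$.

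*Step 3: the rate.* Let $V_t$ be the value of $V$ at the start of frame $t$. Steps 1 and 2 give
$$\mathbb EV_{t+1}\le\Big(1-\frac1{64\kappa}\Big)\mathbb EV_t+\frac{\Delta q^t}{128\kappa}. \tag{11}$$
Since $V_0\le B$ and $\Delta\le B$, induction shows that $\mathbb EV_t\le Bq^t$.

From $x^*=\mathcal P_\Omega\{x^*-\gamma F(x^*)\}$ we get
$$\|y-x^*\|\le(1+\gamma L)\|\mu-x^*\|+\gamma\|u\|\le\tfrac32V_t .$$
Every joint action of frame $t$ lies within $\sigma_t\Delta/2$ of $y$. For a round $\tau$ of this frame, therefore,
$$\mathbb E\|x(\tau)-x^*\|^2\le\Delta\,\mathbb E\|x(\tau)-x^*\|\le2B^2q^t .$$
As $t\ge\tau/(7M)-2$, this implies (8). During the set-up, (8) holds because the squared error is at most $\Delta^2$.

Finally, by (8) the series $\sum_\tau \exp\big(\frac{\tau}{1792\kappa M}\big)\|x(\tau)-x^*\|^2$ has finite expectation. It is thus finite almost surely, which gives the almost sure geometric rate. ∎

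The next two variants concern a fixed game and $\varepsilon\to0$.

**Corollary 1.** *Under Assumptions 1–4, agents that know none of $N$, $L$, $\nu$ can output a point with mean squared error at most $\varepsilon$ after $O(\ln\frac1\varepsilon\,\ln\ln\frac1\varepsilon)$ rounds.*

*Proof.* For $p=1,2,\dots$, run Algorithm 1 afresh for $2^p$ rounds, with $\lceil p^{1/3}\rceil$ in place of each of $N$, $L$ and $1/\nu$. Data that are missing because a guess is too small are read as zero; the actions remain feasible. The output is the last action of the latest completed run.

For all large $p$ the guesses are valid bounds, and the corresponding product $\kappa M$ is $O(p)$. By (8), run $p$ ends with error at most $3B^2\exp(-c2^p/p)$ for an absolute $c>0$. The first $p$ runs take fewer than $2^{p+1}$ rounds. ∎

**Corollary 2.** *Let Assumptions 1–3 hold, and let the local costs be bounded on $\Omega$. Suppose the agents can communicate only through a linear averaging iteration whose error after $j$ steps is $O(\beta^j)$, with $\beta\in(0,1)$ known, as in [1]. Then $O(\ln^2\frac1\varepsilon)$ rounds suffice.*

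*Proof.* Omit the set-up. In frame $t$, average each of the $2M+1$ values by $\lceil3t\ln q/\ln\beta\rceil$ steps of the iteration, adjusting the frame length accordingly. Each result is a deterministic function of the corresponding joint action, and its error is uniformly $O(q^{3t})$. Since $s_k^2$ is proportional to $q^{2t}$, condition (5) holds from some deterministic frame $t_0$ on.

The variable $V_{t_0}$ is bounded because the costs are. Hence (11) gives $\mathbb EV_t=O(q^t)$, and the mean squared error in frame $t$ is $O(q^t)$ as in Step 3. The first $t$ frames take $O(t^2)$ rounds. ∎

**Remark 3.** In [1], the complexity $O(\frac1\varepsilon\ln\frac1\varepsilon)$ is called nearly optimal by comparison with stochastic optimization. Lower bounds for that class do not apply to the oracle of [1], which returns exact values of fixed functions. Our results use this exactness, up to the tolerance (5), and make no claim under persistent measurement noise.

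## IV. Optimality of the Rate

**Theorem 2.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $N\ge\kappa^{14}$, and let two clusters of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$ communicate over undirected paths. Consider any randomized algorithm, even one with labels, shared randomness and messages of unlimited size. For every $T\ge1$ there is a game satisfying Assumptions 1–4 with $L/\nu=\kappa$ in which*
$$\mathbb E\|x(T)-x^*\|^2\ge\kappa^{-24}B^2\exp\Big(-\frac{9000\,T}{N\kappa}\Big).$$

An agent can play its estimate of its own equilibrium action, so the theorem covers such outputs too. For $\varepsilon\le\kappa^{-48}$, reaching the error $\varepsilon B^2$ thus requires at least $N\kappa\ln(1/\varepsilon)/18000$ rounds. Together with Theorem 1, this shows that the worst-case complexity in this regime is $\Theta(N\kappa\ln\frac1\varepsilon)$.

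The proof builds on bilinear chains [15], hidden random directions with a dead zone [16], and delay along a path [17], [18]. The chain bounds in [15], [18] use a dimension that grows with the number of iterations. To keep $N$ fixed, we localize a chain and nest rescaled copies of it. See also [7] for a logarithmic lower bound for minimization in fixed dimension.

### A. A Localized Chain

Put
$$\alpha=\frac{64}\kappa,\quad \Lambda=6+\alpha,\quad K=\Big\lfloor\frac1\alpha\ln\frac1\alpha\Big\rfloor,\quad\theta=\alpha^4,\quad R=\alpha^{-2},\quad D=\Big\lfloor\frac N4\Big\rfloor .$$
In this section $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to0$, uniformly in $N$.

On $\mathbb R^{2D}$ let $\Sigma=\operatorname{diag}(I_D,-I_D)$. On $\mathbb R^K$ let $\Sigma=\operatorname{diag}(\varsigma_j)$, where $\varsigma_j=(-1)^{j-1}$. On either space put $f_0(z)=\frac12\langle z,\Sigma z\rangle$.

For $f$ with Lipschitz gradient, let $\mathcal Mf$ be the symmetric part of $\Sigma\nabla^2f$. Bounds on Hessians are understood almost everywhere. If $\mathcal Mf\succeq\nu I$ and $\|\nabla^2f\|\le L$, then $\Sigma\nabla f$ is $\nu$-strongly monotone and $L$-Lipschitz.

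Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. We use the same radial profile in every dimension.

**Lemma 3.** *For small $\alpha$ there are $c\in[0,\frac23]^K$ and a function $p:\mathbb R^K\to\mathbb R$ with Lipschitz gradient such that the following holds. Let $U=[v_1,\dots,v_K]\in\mathbb R^{2D\times K}$ have orthonormal columns and satisfy $\Sigma U=U\Sigma$. Put $\varphi_U(w)=\chi(w/R)\,p(U^\top w)$ and $f=\Lambda f_0+\varphi_U$. Then:*

1. *$\mathcal Mf\succeq\frac\alpha2I$ and $\|\nabla^2f\|\le32$.*
2. *$f(w)=\Lambda f_0(w-Uc)+\mathrm{const}$ for $\|w-Uc\|\le\theta$.*
3. *If $j\in[K]$ and $|\langle v_l,w\rangle|\le\theta$ for all $l\ge j$, then $\|w-Uc\|>\theta$, and $\varphi_U(w)$ is unchanged when $v_{j+1},\dots,v_K$ are replaced by zero.*

*Proof.* Let $g$ be the odd function with $g'(a)=\min\{1,\max\{0,2-|a|\}\}$, so that $|g|\le\frac32$. Let $H$ be the continuously differentiable function with $H(0)=H'(0)=0$ and with $H''$ equal to $6$, $3$, $0$ on $|a|<1$, $1<|a|<2$, $|a|>2$, respectively. Define
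$$C(z)=\sum_{j<K}\varsigma_jz_jz_{j+1},\qquad \Phi(z)=\sum_{j\le K}\varsigma_jH(z_j)-\sum_{j<K}\varsigma_jg(z_j)g(z_{j+1}).$$

With the convention $z_0=z_{K+1}=0$, the matrix $\mathcal M\Phi$ is diagonal, with entries $H''(z_j)-g''(z_j)(g(z_{j+1})-g(z_{j-1}))\in[0,6]$. The Hessian is tridiagonal with off-diagonal entries of modulus at most $1$, and $|H'|\le9$. Hence
$$0\preceq\mathcal M\Phi\preceq6I,\qquad\|\nabla^2\Phi\|\le8,\qquad\|\nabla\Phi\|\le12\sqrt K. \tag{12}$$
Moreover, $\Phi=6f_0-C$ on $[-1,1]^K$, and $\Phi$ is affine on $[2,\infty)^K$.

Let $\Phi_\theta(z)=\theta^2\Phi(z/\theta)$. This function satisfies the same Hessian bounds, and $\|\nabla\Phi_\theta\|\le12\theta\sqrt K$. It equals $6f_0-C$ on $[-\theta,\theta]^K$ and is affine on $[2\theta,\infty)^K$.

*The point $c$.* Set $\bar c_{K+1}=0$, $\bar c_K=\alpha/2$, and $\bar c_{j-1}=\alpha\bar c_j+\bar c_{j+1}$ for $j=K,\dots,1$. Then
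$$\alpha^2/2\le\bar c_j\le(1+\alpha)^K\alpha/2\le1/2\qquad(0\le j\le K).$$
On $[-1,1]^K$, the function $\Lambda f_0-\Phi-\bar c_0z_1$ equals $\alpha f_0+C-\bar c_0z_1$. By the recursion, it is stationary at $\bar c=(\bar c_1,\dots,\bar c_K)$.

The function $\psi=\Lambda f_0+\Phi_\theta-\Phi-\bar c_0z_1$ satisfies $\mathcal M\psi\succeq\alpha I$. It therefore has a unique stationary point $c$, and
$$\|c-\bar c\|\le\|\nabla\psi(\bar c)\|/\alpha\le12\theta\sqrt K/\alpha=o(\alpha^2).$$
For small $\alpha$ this gives $\alpha^2/4\le c_j\le2/3$ for all $j$, and $c_K\ge\alpha/3$. Define
$$p(z)=\Phi_\theta(z)-\Phi(z)-\bar c_0z_1+\chi\big((z-c)/\alpha^2\big)\,\Phi_\theta(z-c). \tag{13}$$
The last term vanishes when $|z_K|\le\theta$. In particular, $p(0)=0$.

*Property 1.* Suppose $\xi(0)=0$ and $\|\nabla\xi\|\le G$. By the product rule, $\chi(\cdot/r)\xi$ has gradient $O(G)$ and Hessian $\chi(\cdot/r)\nabla^2\xi+O(G/r)$, with absolute constants.

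For the last term of (13), $G/r=12\alpha^2\sqrt K=o(\alpha)$. With (12), this gives $\mathcal Mp\succeq-(6+o(\alpha))I$, $\|\nabla^2p\|\le24+o(1)$ and $\|\nabla p\|=O(\sqrt K)$.

Now apply the same rule to $\xi(w)=p(U^\top w)$ and $r=R$. Here $\mathcal M\xi=U(\mathcal Mp)U^\top$, and again $G/r=o(\alpha)$. Thus $\mathcal Mf\succeq(\alpha-o(\alpha))I$ and $\|\nabla^2f\|\le30+o(1)$.

*Property 2.* Let $\|w-Uc\|\le\theta$ and $z=U^\top w$. Both cutoffs equal $1$, and $z\in[2\theta,1]^K$. On this set $\Phi_\theta(z)$ is affine, and so is
$$\Phi_\theta(z-c)-\Phi(z)=(6f_0-C)(z-c)-(6f_0-C)(z).$$
Hence $f-\Lambda f_0$ is affine on the ball. The claim follows from $\nabla f(Uc)=U\nabla\psi(c)=0$.

*Property 3.* With $z=U^\top w$ we have $\|w-Uc\|\ge c_K-|z_K|>\theta$. The last term of (13) vanishes both before and after the replacement. A summand of $\Phi$ or $\Phi_\theta$ that involves an index above $j$ involves only indices $l\ge j$. Since $|z_l|\le\theta$ for these indices, such summands cancel in $\Phi_\theta-\Phi$. ∎

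### B. Proof of Theorem 2

*The random function.* Let $b=\lfloor D/K\rfloor\ge N/(5K)$. Choose $K$ disjoint blocks of $b$ coordinates of $\mathbb R^{2D}$, with the odd blocks in the first half and the even blocks in the second. Let $v_j$ have independent uniform entries $\pm b^{-1/2}$ on block $j$, and zeros elsewhere. The resulting matrix $U$ satisfies the hypotheses of Lemma 3.

Take independent copies $U_0,\dots,U_{S-1}$, where $S=2\lceil T/(DK)\rceil$. Put $\lambda=\theta/(2R)=\alpha^6/2$, $w_0=0$, $w_{s+1}=w_s+\lambda^sU_sc$, and
$$\varphi(w)=\sum_{s<S}\lambda^{2s}\varphi_{U_s}\big((w-w_s)/\lambda^s\big).$$
Let $\mathcal B_s$ be the open ball with center $w_s$ and radius $2R\lambda^s$. These balls are nested, the $s$th summand vanishes outside $\mathcal B_s$, and $\mathcal B_{s+1}$ has radius $\theta\lambda^s$.

By Property 2 and induction, $\Lambda f_0$ plus the summands of index below $s$ equals $\Lambda f_0(\cdot-w_s)+\mathrm{const}$ on $\mathcal B_s$. So on $\mathcal B_s\setminus\mathcal B_{s+1}$ the function $\Lambda f_0+\varphi$ is, up to a constant, a shifted and rescaled copy of the function $f$ in Lemma 3. On $\mathcal B_S$ and outside $\mathcal B_0$ its Hessian is $\Lambda\Sigma$. It therefore has Property 1 globally, and it is stationary at $w_S$.

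*The game.* Let $w$ collect the actions of the first $D$ agents on each path. Set $\Omega_k=[-b^{-1/2},b^{-1/2}]$ for all $k$. Agent $k$ has the cost $n_{i(k)}\Lambda x_k^2/2$. In addition, the last agent of the first path pays $n_1\varphi(w)$, and the last agent of the second pays $-n_2\varphi(w)$.

Then $F=\Sigma\nabla(\Lambda f_0+\varphi)$ on the coordinates $w$, and $F_k=\Lambda x_k$ on the others. The assumptions hold with $L=32$ and $\nu=\alpha/2$, so $L/\nu=\kappa$.

The entries of $w_S$ have modulus at most $\frac23b^{-1/2}/(1-\lambda)<b^{-1/2}$. Hence $x^*=(w_S,0)$ and $F(x^*)=0$. Consequently,
$$B^2\le4\Delta^2=16N/b\le80K\le2R^2. \tag{14}$$

*The delay.* Group the rounds into batches of $D$. Only the last agent on each path observes anything that depends on $\varphi$ or on another agent's action. It is at distance at least $D$ from the agents on its path that control $w$. Thus the points $w$ played in a batch are determined by the algorithm's random seed and the values of $\varphi$ in earlier batches.

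Let $T_s$ be the first batch with a play in $\mathcal B_s$, with $T_s=\infty$ if there is none. Call level $s$ *fast* if $T_s<\infty$ and $T_{s+1}<T_s+K$. We claim that each level is fast with probability at most $1/4$.

Condition on the seed and on $U_0,\dots,U_{s-1}$. Plays outside $\mathcal B_s$ reveal nothing about later matrices. The conditioning therefore fixes $w_s$, $T_s$, and the points $w$ played up to and including batch $T_s$. Suppose $T_s<\infty$, and let $v_1,\dots,v_K$ be the columns of $U_s$.

Consider an auxiliary run in which, for $j\in[K]$, batch $T_s+j-1$ is answered with all later levels deleted and with $v_{j+1},\dots,v_K$ replaced by zero. The points $w$ played in that batch depend only on $v_1,\dots,v_{j-1}$. Let $\mathcal E$ be the event that, for every $j\in[K]$, each of these points that lies in $\mathcal B_s$ satisfies
$$|\langle v_l,(w-w_s)/\lambda^s\rangle|\le\theta\quad\text{for all }l\ge j .$$
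By Hoeffding's inequality and a union bound,
$$1-\Pr\{\mathcal E\}\le2K^2D\exp\Big(-\frac{b\theta^2}{8R^2}\Big)\le2N^3\exp\Big(-\frac{N^{1/14}}{40\ln N}\Big)\le\frac14 .$$
Here we used $b\alpha^{12}\ge N/(5\kappa^{13}\ln\kappa)$ and $N\ge\kappa^{14}$, and took $\kappa_0$ large.

On $\mathcal E$, Property 3 shows that none of these plays lies in $\mathcal B_{s+1}$ and that all auxiliary answers are correct. By induction on $j$, the true run coincides with the auxiliary one during these $K$ batches. Hence $T_{s+1}\ge T_s+K$, which proves the claim.

*The error.* By Markov's inequality, with probability at least $1/2$ at most $S/2$ levels are fast. In that case $T_S\ge1+KS/2>\lceil T/D\rceil$, so the play in round $T$ lies outside $\mathcal B_S$. Averaged over the random game,
$$\mathbb E\|x(T)-x^*\|^2\ge2R^2\lambda^{2S}.$$
Some fixed game satisfies the same inequality.

Finally, $2S\le4+4T/(DK)$, $\lambda\ge\kappa^{-6}$ and $D\ge N/5$. For small $\alpha$ we also have $\ln(1/\lambda)\le7\alpha K$. Therefore $\lambda^{2S}\ge\kappa^{-24}\exp(-8960\,T/(N\kappa))$, and (14) completes the proof. ∎

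## V. Conclusion

Strongly monotone n-cluster games can be solved at a geometric rate by unlabeled agents that observe only their own costs and send only scalars. The complexity $O((N+\ln\kappa)\kappa\ln\frac1\varepsilon)$ holds on all fixed strongly connected graphs, and it is optimal in the worst case in the regime of Theorem 2. We have not optimized the numerical constants or the exponent $14$. It remains open whether well-connected graphs allow a bound below $N\kappa\ln\frac1\varepsilon$ in that regime, and whether the same rate is attainable on time-varying graphs.
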